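\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathrm{size}}
\newcommand{\hgt}{\mathrm{ht}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight Bounds for Deterministic Adaptive Alphabet Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much compression a deterministic low-memory coder gives up by not knowing in advance which characters are frequent. The benchmark is static alphabet partitioning: $k$ of the $\sigma$ characters, chosen with hindsight, are entropy-coded, and the others are copied. Its code table takes about $k\log(\sigma/k)$ bits. For $\log\sigma\le k\le\sigma/4$ and $0\le\eps\le1$, the best deterministic one-pass coder that keeps $(1+\eps)k\log(\sigma/k)$ bits between characters loses
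\[
\log\min\{1/\eps,\ \log(\sigma/k)\}\pm O(1)
\]
bits per character on long worst-case strings. In particular, if $k=\lfloor\sigma^{1/\lambda}\rfloor$ for a constant $\lambda>1$ and the memory is the size of the table, the loss is $\log\log\sigma\pm O(1)$. The lower bound allows arbitrary delay and computation. The upper bound is attained by an adaptive prefix coder, whose running time we do not optimize.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives matching lower and upper bounds for deterministic one-pass coding with a memory too small to hold the alphabet. A standard way to handle a large alphabet is to partition it, so that a few frequent characters receive codewords and any other character is written out as its index. A static coder picks the frequent characters after seeing the input. An adaptive coder must find them as it goes, within the same small memory that holds its code. We ask what this costs.

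Throughout, $s$ is a string of length $n$ over an alphabet of size $\sigma$, character $a$ occurs $f_a$ times in $s$, and $H=\sum_a (f_a/n)\log(n/f_a)$. Logarithms are binary.

With unrestricted memory, Gagie and Nekrich~\cite{GN09} showed that $(H+1)n+o(n)$ bits is the optimal worst-case length for adaptive prefix coding, provided $\sigma=o(n/\log^{5/2}n)$. For sublinear memory and a constant $\lambda>1$, Gagie and Manzini~\cite{GM07} reached $\lambda H+O(1)$ bits per character with arithmetic coding. They also proved that $O(\sigma^{1/\lambda-\delta})$ bits of memory do not suffice for this, for any constant $\delta>0$. Gagie, Karpinski and Nekrich~\cite{GKN09} reached $\lambda H+O(1)$ with an adaptive prefix code. Their algorithm needs $O(\sigma^{1/\lambda+\delta})$ bits, or $O(\sigma^{1/\lambda}\log^2\sigma)$ bits with a randomized dictionary. For static codes, Gagie, Navarro, Nekrich and Ord\'o\~nez~\cite{GNNO15} stored a code within a factor $\lambda$ of optimal in $O(\sigma^{1/\lambda}\log\sigma)$ bits.

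The algorithm of~\cite{GKN09} is our starting point. Its authors observe that the frequent characters cannot be identified exactly in one pass with little memory, so they partition the alphabet by the frequencies in a sliding window. To see how far this approach, or any other, can be taken, we compare it with the best partition:
\[
P_k(s)=\min_{|F|\le k}\Bigl(\sum_{a\in F}f_a\log\frac{n}{f_a}+\sum_{a\notin F}f_a\log\sigma\Bigr).
\]
Let $L=\log(\sigma/k)$. A static prefix code with a table of $kL+O(k)$ bits achieves $P_k(s)+O(n)$ (Lemma~\ref{lem:static}). For $k=\lfloor\sigma^{1/\lambda}\rfloor$, the choice $F=\{a:f_a\ge n/\sigma^{1/\lambda}\}$ gives $P_k(s)\le\lambda nH$. The benchmark can be much smaller than that: if $s$ has at most $k$ distinct characters, then $P_k(s)\le nH$. We define the \emph{loss} of a coder $E$ as
\[
\limsup_{n\to\infty}\ \max_{|s|=n}\ \frac{|E(s)|-P_k(s)}{n}.
\]

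Our main result concerns deterministic one-pass coders that keep $(1+\eps)kL$ bits between characters, where $\log\sigma\le k\le\sigma/4$ and $0\le\eps\le1$. Put $\Lambda=\min\{1/\eps,L\}$, with $1/0=\infty$. Every such coder has loss at least $\log\Lambda-5$ (Theorem~\ref{thm:lower}), and an adaptive prefix coder has loss at most $\log\Lambda+24$ (Theorem~\ref{thm:upper}).

For $k=\lfloor\sigma^{1/\lambda}\rfloor$, a coder with as much memory as the static table therefore loses $\log\log\sigma\pm O(1)$ bits per character at best. A constant loss requires a constant factor more memory, and any factor above~1 suffices. By contrast, a prefix coder that shortens the codewords of only $O(k)$ characters at a time, as the sliding-window coder does, has loss $\Omega(\log\sigma)$ (Proposition~\ref{prop:whole}). As a by-product, $\lambda H+O(1)$ bits per character can be reached with $O(\sigma^{1/\lambda})$ bits of memory (Corollary~\ref{cor:lambda}). Our coder is much slower than that of~\cite{GKN09}, and its additive constant is large.

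Both bounds rest on remembering \emph{parts} of characters. A deterministic coder has to spread its memory over more than $k$ characters. We show that an adversary can dictate how much is remembered of each, and that recording these amounts uses up $\log\Lambda$ bits per remembered character. Our coder stores prefixes of indices. It lengthens a prefix by one bit when the character occurs, and shortens all prefixes when memory is full.

Several ingredients come from earlier work. The update rule is that of Misra and Gries~\cite{MG82}, with the length of the stored prefix serving as the counter, and the trie grows one node at a time as in LZ78~\cite{ZL78}. In caching, it is known that storing fractions of files lets a deterministic policy compete with the best static cache~\cite{PDVI19}, while storing whole files does not~\cite{SNI21}. Those results do not charge the bookkeeping to the cache, and that charge is the source of our $\log\Lambda$ term. Our adversary is a many-dimensional relative of the threshold sequences that Meron and Feder~\cite{MF04} used against finite-state predictors. Memory bounds for deterministic learning with experts are also known~\cite{WZZ23}, but only up to polylogarithmic factors, whereas here a constant factor changes the answer.

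Section~\ref{sec:prelim} fixes the model and proves three lemmas. Section~\ref{sec:lower} contains the lower bounds. We describe the coder in Section~\ref{sec:adaptive} and bound the length of its output in Section~\ref{sec:analysis}.

\section{Preliminaries}\label{sec:prelim}

From now on $k$ is an integer with $1\le k\le\sigma/4$, and $0\le\eps\le1$. Hence $L\ge2$ and $1\le\Lambda\le L$.

A \emph{one-pass coder with $M$ bits of memory} is a deterministic machine with at most $2^M$ states. On reading a character it appends zero or more bits to a write-only output and changes state. It may append further bits at the end. Different strings of the same length must receive different encodings. Thus we count the memory carried from one character to the next, including any buffered input. The machine is an \emph{adaptive prefix coder} if, in each state, the outputs for the $\sigma$ characters form a prefix code. In the lower bounds the machine may also know $n$ and its position in $s$ for free. Our coder needs neither.

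We first check that the benchmark is achievable statically.

\begin{lemma}\label{lem:static}
For every $s$ there is a prefix code that can be described in $kL+O(k)$ bits and encodes $s$ in at most $P_k(s)+3n$ bits.
\end{lemma}

\begin{proof}
Pad an optimal set $F$ to size $k$. After a flag bit, write $a\notin F$ in $\lceil\log\sigma\rceil$ bits and $a\in F$ in $\lceil\log\min\{n/f_a,k\}\rceil+1$ bits. The latter lengths satisfy Kraft's inequality, and the total is at most $P_k(s)+3n$. The set $F$ takes $\lceil\log\binom{\sigma}{k}\rceil\le kL+O(k)$ bits. The length for $a\in F$ is below $\lceil\log k\rceil+1$ by at most $kf_a/n+1$, so these differences take $O(k)$ bits in unary.
\end{proof}

The next lemma says that the benchmark is as good as any way of dividing $kL$ bits of savings among characters.

\begin{lemma}\label{lem:frac}
Let $X_1,\dots,X_N$ be characters, not necessarily distinct, with $N\ge k$. Let $0\le\tau_i\le L$ and $\sum_i\tau_i\le kL$. If $s=X_{i_1}\cdots X_{i_n}$, then
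\[
P_k(s)\le n\log\sigma-\sum_{t=1}^n\tau_{i_t}+n .
\]
\end{lemma}

\begin{proof}
Let $F$ consist of the characters of the $k$ indices that occur most often in $i_1,\dots,i_n$, and let $f=\sum_{a\in F}f_a$. The weights $\tau_i/L$ lie in $[0,1]$ and sum to at most $k$, so $\sum_t\tau_{i_t}\le fL$. By concavity,
$\sum_{a\in F}f_a\log(n/f_a)\le f\log(nk/f)\le f\log k+n$.
Hence $P_k(s)\le n\log\sigma-fL+n$.
\end{proof}

Finally, any coder can be read as assigning probabilities to the next character. This is a form of the generalized Kraft inequality for finite-state encoders~\cite{ZL78,Mer26}.

\begin{lemma}\label{lem:prob}
Fix $n$ and a one-pass coder $E$, and let $Z_t$ be the set of states it can be in just before reading $s[t]$. There are positive probability distributions $q_{t,z}$ on the alphabet, for $z\in Z_t$, such that every $s$ of length $n$, with state sequence $z_1,\dots,z_n$, satisfies
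\[
|E(s)|\ge\sum_{t=1}^n\log\frac1{q_{t,z_t}(s[t])}-\log(1+n\log\sigma).
\]
\end{lemma}

\begin{proof}
Suppose that on reading $a$ at time $t$ in state $z$, the coder writes $o_t(z,a)$ bits and moves to $\delta_t(z,a)$. Include the closing bits in $o_n$. Put $V_{n+1}\equiv1$ and
\[
V_t(z)=\sum_a2^{-o_t(z,a)}V_{t+1}(\delta_t(z,a)).
\]
Let $q_{t,z}(a)$ be the term for $a$ divided by $V_t(z)$. The product of the probabilities along $s$ telescopes to $2^{-|E(s)|}/V_1(z_1)$, and $V_1(z_1)=\sum_{s'}2^{-|E(s')|}$. The encodings are distinct, so this sum is largest when they are the $\sigma^n$ shortest binary strings. Those have lengths at most $n\log\sigma$, and each length contributes at most~1.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We begin with coders that remember only whole characters. The usual paging adversary~\cite{ST85} defeats them.

\begin{proposition}\label{prop:whole}
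Let $k\le m<\sigma$. If each code used by an adaptive prefix coder has at most $m$ codewords shorter than $\log\sigma$, then its loss is at least $kL/(m+1)-1$.
\end{proposition}

\begin{proof}
Fix $m+1$ characters and always present one whose codeword has at least $\log\sigma$ bits. Apply Lemma~\ref{lem:frac} with every $\tau_i$ equal to $kL/(m+1)$.
\end{proof}

Sliding-window Shannon coding~\cite{GKN09} satisfies the hypothesis with $m=\lfloor\sigma^{1/\lambda}\rfloor$. We now drop all assumptions on how the memory is used.

\begin{theorem}\label{thm:lower}
Let $\log\sigma\le k\le\sigma/4$ and $0\le\eps\le1$. For every deterministic one-pass coder $E$ with $M\le(1+\eps)kL$ bits of memory and every $n$, there is a string $s$ of length $n$ with
\[
|E(s)|\ge P_k(s)+(\log\Lambda-5)\,n-\log(1+n\log\sigma).
\]
\end{theorem}

\begin{proof}
Let $A=\lfloor\Lambda\rfloor$, $J=\lfloor kL/A\rfloor$ and $N=2J$. Then $A\le L\le k\le J$, so $N\ge4$. Since $kL<(J+1)A$ and $\eps A\le1$,
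\begin{equation}\label{eq:spare}
M-JA\le A+\eps A(J+1)\le 2J+1\le 3N/2 .
\end{equation}
Let $\mathcal T$ be the set of vectors $\tau\in\{0,\dots,A\}^N$ with sum $JA$. Each satisfies the conditions of Lemma~\ref{lem:frac}. If $\beta_j$ vectors in $\{0,\dots,A\}^J$ have sum $j$, then $\beta_j=\beta_{JA-j}$. By the Cauchy--Schwarz inequality and $JA+1\le J^2+1\le2^N$,
\begin{equation}\label{eq:targets}
|\mathcal T|=\sum_{j=0}^{JA}\beta_j^2\ge\frac{(A+1)^N}{JA+1}\ge(\Lambda/2)^N .
\end{equation}

Choose characters $X_1,\dots,X_N$ and a vector $\tau\in\mathcal T$ independently and uniformly. Think of $\tau_i$ as the number of bits the coder is asked to save on $X_i$. With the distributions of Lemma~\ref{lem:prob}, let
\[
R_t=\min_{z\in Z_t}\ \max_{1\le i\le N}\ \bigl(\tau_i-\log(\sigma\,q_{t,z}(X_i))\bigr).
\]
Whatever its state at time $t$, the coder falls short of some target by at least $R_t$.

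For a real $\rho$, say that $z$ \emph{covers} $\tau$ if $2^{\tau_i}\le2^\rho\sigma q_{t,z}(X_i)$ for all $i$. Then $R_t\le\rho$ exactly when some $z\in Z_t$ covers $\tau$. Fix $z$ and the $X_i$, and sum $\prod_i2^{\tau_i}=2^{JA}$ over the covered vectors. The powers of two not exceeding a number sum to at most twice that number, so
\[
2^{JA}\cdot\bigl|\{\tau\in\mathcal T: z\mbox{ covers }\tau\}\bigr|\le\prod_{i=1}^N2^{\rho+1}\sigma\,q_{t,z}(X_i).
\]
The variables $\sigma q_{t,z}(X_i)$ are independent with mean~1, so the right side has mean $2^{(\rho+1)N}$. A union bound over $Z_t$, together with \eqref{eq:spare} and \eqref{eq:targets}, gives
\[
\Pr[R_t\le\rho]\le\frac{2^{M-JA+(\rho+1)N}}{|\mathcal T|}\le2^{N(\rho-\rho_0)},
\qquad\mbox{where }\rho_0=\log\Lambda-\tfrac72 .
\]
It follows that
\[
\mathbb E[R_t]\ge\rho_0-\int_0^\infty2^{-Nu}\,du\ge\log\Lambda-4 .
\]
We can therefore fix $X_1,\dots,X_N$ and $\tau$ so that $\sum_tR_t\ge(\log\Lambda-4)n$.

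Now build $s$ from left to right. When the coder is in state $z_t$, append $X_{i_t}$, where $i_t$ maximizes $\tau_i-\log(\sigma q_{t,z_t}(X_i))$. Then
\[
\sum_t\log\frac1{q_{t,z_t}(s[t])}\ge n\log\sigma-\sum_t\tau_{i_t}+\sum_tR_t
\ge P_k(s)+(\log\Lambda-5)n
\]
by Lemma~\ref{lem:frac}, and Lemma~\ref{lem:prob} completes the proof.
\end{proof}

When $\eps=0$ the string has at most $N\le3k$ distinct characters, so the loss arises even when the benchmark's table can hold a third of the characters in use.

\section{Adaptive coding}\label{sec:adaptive}

Identify each character with its index, written in $h=\lceil\log\sigma\rceil$ bits. Let $K=2^b$ be the largest power of two that is at most $kL/\Lambda$, and put $D=h-b$ and $B=k(L-1)$. Since $k/2<K\le kL\le\sigma/2$,
\begin{equation}\label{eq:params}
1\le D<L+2,\qquad\mbox{and also}\qquad B<2K\Lambda .
\end{equation}

A \emph{forest} is a set $T$ of binary strings with lengths from $b$ to $h$. It contains all $K$ strings of length $b$, which are its \emph{roots}. With each longer string it contains the \emph{parent}, obtained by deleting the last bit. The \emph{depth} $d(v)$ of a string is its length minus $b$. A \emph{leaf} is a non-root node with no child in $T$, and a \emph{fork} is a node with two. A character is \emph{stored} if it belongs to $T$, in which case it is a leaf of depth $D$.

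We measure a forest by
\[
\size(T)=\sum_{v\ \mathrm{leaf}}c(d(v))-\frac12\sum_{v\ \mathrm{fork}}d(v),
\qquad
c(x)=x+\bigl\lceil\log(\Lambda^{1/16}x^{15/16})\bigr\rceil+10 .
\]
A leaf is charged for its bits and for recording its depth. A naive design would pay about $\log\Lambda$ bits once for this record, and again in the codeword to say where a character departs from the forest. The exponents in $c$, the rebate for forks and the anchors defined below ensure that we pay only once.

Let $\|T\|$ be the number of non-root nodes. The subtree of each such node has one more leaf than it has forks. Summing over these nodes,
\begin{equation}\label{eq:nodes}
\|T\|=\sum_{v\ \mathrm{leaf}}d(v)-\sum_{v\ \mathrm{fork}}d(v)\le\size(T).
\end{equation}

Define the \emph{height} by $\hgt(v)=0$ for $v\notin T$ and $\hgt(v)=1+\max\{\hgt(v0),\hgt(v1)\}$ for $v\in T$. An \emph{exit} is a string $u\notin T$ of length at most $h$ whose parent is in $T$. A character that is not stored has exactly one exit as a prefix. Let $v\in T$ be an ancestor of an exit $u$. Let $i$ be the height of the child of $v$ towards $u$, and $j$ the height of the other child. We say that $v$ \emph{blocks} $u$ if $j\ge\max\{i,1\}$. The \emph{anchor} of $u$ is the deepest ancestor that blocks it, or the root above $u$ if none does. If $u$ has anchor $v$, its \emph{gain} is
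\[
g(u)=c(d(u))-d(v)/4 .
\]

The state of the coder consists of
\begin{itemize}
\item a forest $T$ with $\size(T)\le B$, initially just the roots;
\item an integer counter $\kappa_a\ge0$ for each stored character $a$. If there are $\nu>0$ stored characters, the counters sum to less than $\nu$.
\end{itemize}
In this state we use the canonical prefix code~\cite{SK64} in which $a$ has length
\[
\ell(a)=
\begin{cases}
\bigl\lceil\log\bigl(4\nu/(\kappa_a+1)\bigr)\bigr\rceil & \mbox{if $a$ is stored,}\\[2pt]
\bigl\lceil h+\log\Lambda+18-g(u)\bigr\rceil & \mbox{if $a$ has exit $u$.}
\end{cases}
\]
After coding $a$, the encoder and the decoder update the state in the same way.
\begin{itemize}
\item If $a$ is stored, the occurrence is a \emph{hit}. We increment $\kappa_a$. If the counters now sum to $\nu$, we \emph{reset} them all to~0.
\item Otherwise it is a \emph{miss}. We add the exit $u$ to $T$, with counter~0 if $u=a$. Then, while $\size(T)>B$, we \emph{prune} $T$ by deleting all its current leaves at once. A pruning removes every stored character and its counter.
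\end{itemize}
The loop ends because the bare roots have size~0. We must show that the code exists and that there are few states.

\begin{lemma}\label{lem:kraft}
In every state, $\sum_a2^{-\ell(a)}\le1$.
\end{lemma}

\begin{proof}
The stored characters contribute at most $\sum_a(\kappa_a+1)/(4\nu)\le1/2$.

Suppose $w$ lies strictly between an exit $u$ and its anchor. No node from $w$ down to the parent of $u$ blocks $u$. Hence the path from $w$ always moves to the strictly taller child, and the parent of $u$ is a leaf. So $w$ determines $u$ up to its last bit, and lies in this position for at most two exits. Considering the two children of a node, we also see that each node is the anchor of at most four exits.

For an exit $u$, let $x$ be its depth, $y$ the depth of its anchor, and $z=x-y\ge1$. There are at most $2K+\|T\|$ exits, and at most $K2^y$ nodes of depth $y$. By \eqref{eq:params} and \eqref{eq:nodes},
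\[
\sum_uz\le2K+3\|T\|\le8K\Lambda,
\qquad
\sum_u4^{-y}\le4\sum_{y\ge0}K2^{-y}=8K .
\]
We have $x\le(y+1)z\le5\cdot2^{y/8}z$. By the weighted inequality of arithmetic and geometric means,
\[
2^{g(u)-x-11}\le\Lambda^{1/16}x^{15/16}2^{-y/4}
\le5z^{15/16}(\Lambda4^{-y})^{1/16}
\le5\Bigl(z+\frac{\Lambda4^{-y}}{16}\Bigr).
\]
Thus $\sum_u2^{g(u)-x}\le2^{11}\cdot43K\Lambda$. At most $2^{h-x}/K$ characters have exit $u$, so the characters that are not stored contribute at most
\[
\frac1{2^{18}K\Lambda}\sum_u2^{g(u)-x}\le\frac{43}{128}<\frac12 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:memory}
The coder has at most $2^{(1+\eps)kL}$ states.
\end{lemma}

\begin{proof}
A forest with $\nu$ stored characters admits at most $\binom{2\nu}{\nu}\le4^\nu$ settings of the counters. Let $\theta=1+1/(2\Lambda)\le3/2$. Give a leaf of depth $x$ the factor $4\cdot2^{-\theta c(x)}$ and a fork of depth $x$ the factor $2^{\theta x/2}$. Let the weight of a forest or a subtree be the product of its factors. A forest of size at most $B$ has weight at least $4^\nu2^{-\theta B}$. The number of states is therefore at most $2^{\theta B}$ times the total weight of all forests.

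For $1\le x\le D$, let $2^{-x}W_x$ be the total weight of the possible subtrees at a given node of depth $x$, and let $W_{D+1}=0$. The node has zero, one or two children, so
\[
W_x\le\alpha_x+W_{x+1}+\tfrac14\,2^{-x/4}W_{x+1}^2,
\]
where
\[
\alpha_x=4\cdot2^{x-\theta c(x)}\le2^{-8}\Lambda^{-1/16}x^{-15/16}2^{-x/(2\Lambda)} .
\]
The last expression decreases in $x$. Substituting $x=\Lambda t$,
\[
\sum_{x\ge1}\alpha_x\le2^{-8}\int_0^\infty t^{-15/16}2^{-t/2}\,dt\le\frac{19}{256}.
\]
Also $\sum_{x\ge1}2^{-x/4}<6$. If $W_{x'}\le1/8$ for all $x'>x$, then unrolling the recurrence gives $W_x\le(19+6)/256<1/8$. By downward induction, $W_1\le1/8$.

The trees at one root have total weight $(1+W_1/2)^2<2^{1/4}$. Since $1/\Lambda\le\eps+1/L$, the logarithm of the number of states is at most
\[
\theta B+K/4\le k(L-1)+kL/\Lambda\le(1+\eps)kL .\qedhere
\]
\end{proof}

Lemma~\ref{lem:memory} counts the memory kept between characters. A plain implementation uses $O(kL+\log^2\sigma)$ bits including scratch space. It writes $T$ in preorder with two bits per node and the counters in unary, and finds heights and anchors by scanning. Codewords have $O(\log\sigma)$ bits. The canonical code needs only the number of characters of each length and the rank of one character among those of its length, and both can be found by enumerating the exits and stored characters. The time per character is polynomial in $k\log\sigma$.

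\section{Analysis}\label{sec:analysis}

We now show that the coder matches Theorem~\ref{thm:lower} up to an additive constant per character.

\begin{theorem}\label{thm:upper}
Let $1\le k\le\sigma/4$ and $0\le\eps\le1$. The deterministic adaptive prefix coder of Section~\ref{sec:adaptive} keeps at most $(1+\eps)kL$ bits between characters and encodes every string $s$ of length $n$ in at most
\[
P_k(s)+(\log\Lambda+24)\,n+2kL^2
\]
bits.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:kraft} and~\ref{lem:memory} give everything except the length. Let $r$ be the number of prunings, let $m_a$ be the number of misses of character $a$, and let $w_a=\log\max\{1,\sigma f_a/n\}$. We show that each pruning is paid for by $B$ bits of gains, and that on average it costs about $B$ bits in lost hits.

\medskip\noindent\emph{Misses.}
We claim that
\begin{equation}\label{eq:gain}
\sum_{\mathrm{misses}}g(u)\ge rB .
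\end{equation}
For integers $i,j\ge0$, let $\mu(i,j)=i-\frac12$ if $i=j\ge1$, and $\mu(i,j)=\min\{i,j\}$ otherwise. This function is symmetric and nondecreasing in each argument, and
\begin{align}
\mu(i+1,j)&\ge\mu(i,j)+\tfrac12 &&\mbox{if }j\ge\max\{i,1\},\label{eq:up}\\
\mu(i-1,j-1)&\ge\mu(i,j)-1 &&\mbox{if }i,j\ge1.\label{eq:down}
\end{align}
Write $\mu(v)=\mu(\hgt(v0),\hgt(v1))$, which is 0 unless $v$ is a fork. Define the potential
\[
\Psi(T)=\sum_{v\in T,\ d(v)\ge1}c(d(v))-\frac12\sum_{v\in T}d(v)\mu(v).
\]

Suppose we add an exit $u$ with anchor $v$. No height decreases, so no value of $\mu$ decreases. The height of $u$ goes from 0 to~1. At each node strictly between $u$ and $v$, the child towards $u$ was at least as tall as the other child. Working upwards, each of these nodes therefore gains one in height. If $v$ blocks $u$, then $\mu(v)$ rises by at least $1/2$ by \eqref{eq:up}. Otherwise $d(v)=0$. In both cases $\Psi$ rises by at most $c(d(u))-d(v)/4=g(u)$.

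A pruning lowers the height of every non-root node of $T$ by one. It removes the terms of the leaves from the first sum, and by \eqref{eq:down} it lowers $\mu$ by at most one at each fork. So $\Psi$ falls by at least $\size(T)$. Sizes are nonnegative by \eqref{eq:nodes}, and repeated pruning turns any forest into the bare roots, whose potential is~0. Hence $\Psi$ is never negative. It starts at~0 and falls by more than $B$ in each of the coder's $r$ prunings, which proves \eqref{eq:gain}.

Each miss takes at most $\log\sigma+\log\Lambda+20-g(u)$ bits.

\medskip\noindent\emph{Hits.}
Cut the execution into \emph{rounds} at every reset and every pruning. Counters start a round at~0, and the number of stored characters does not decrease within it. Consider one round, and let $\nu$ and $\kappa_a$ be the values just before it ends. The $j$th hit on $a$ in the round takes at most $\log(8\nu/j)$ bits.

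Let $q_a=\frac12\max\{f_a/n,1/\sigma\}$, so that $\sum_aq_a\le1$ and $\log(1/q_a)=\log\sigma-w_a+1$. Since $(\nu q_a)^{\kappa_a}/\kappa_a!\le e^{\nu q_a}$, the hits of the round take at most
\[
\sum_a\log\frac{(8\nu)^{\kappa_a}}{\kappa_a!}\le\sum_a\kappa_a(\log\sigma-w_a+4)+\nu\log e
\]
bits. If the round ends with a reset, then $\nu$ is its number of hits. Otherwise its $\nu$ stored characters are deleted or the input ends. We charge each of them to the miss that most recently stored it, and no miss is charged twice. Thus the values of $\nu$ sum to at most $n$ over all rounds.

\medskip\noindent\emph{The total.}
Adding the misses and the hits and using \eqref{eq:gain}, the encoding has at most
\[
n\log\sigma+(\log\Lambda+22)n-rB-\sum_a(f_a-m_a)w_a
\]
bits. Let $F$ attain the minimum in $P_k(s)$, so that $P_k(s)\ge n\log\sigma-\sum_{a\in F}f_aw_a$. Every term $(f_a-m_a)w_a$ is nonnegative, so the length is at most
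\begin{equation}\label{eq:total}
P_k(s)+(\log\Lambda+22)n-rB+\sum_{a\in F}m_aw_a .
\end{equation}

Follow the depth of the longest prefix of $a$ in $T$. It starts at~0 and never exceeds $D$. It rises by one at each miss of $a$, falls by at most one at each pruning, and falls at no other time. Therefore $m_a\le r+D$. We also have $w_a\le L+kf_a/n$, $\sum_am_a\le n$ and $L\ge2$. Hence
\begin{align*}
\sum_{a\in F}m_aw_a
&\le(L-2)\sum_{a\in F}m_a+2\sum_{a\in F}m_a+\frac kn\sum_{a\in F}m_af_a\\
&\le(L-2)k(r+D)+2n+k(r+D)\\
&=rB+DB+2n .
\end{align*}
The term $rB$ cancels in \eqref{eq:total}, and $DB\le k(L-1)(L+2)\le2kL^2$ by \eqref{eq:params}.
\end{proof}

The theorem also reduces the memory needed for a bound of the form proved in~\cite{GKN09}, because a table of far fewer than $\sigma^{1/\lambda}$ characters already achieves $\lambda nH$.

\begin{corollary}\label{cor:lambda}
For every constant $\lambda>1$ and all sufficiently large $\sigma$, there is an adaptive prefix coder with $O(\sigma^{1/\lambda})$ bits of memory that encodes every string in at most $\lambda nH+24n+O(\sigma^{1/\lambda}\log\sigma)$ bits.
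\end{corollary}

\begin{proof}
Let $k$ be the least integer with $(\lambda-1)\log k!\ge\lambda\sigma^{1/\lambda}$, so $k=O(\sigma^{1/\lambda}/\log\sigma)$. Let $p_1\ge p_2\ge\cdots$ be the relative frequencies in $s$, and take the first $k$ characters as $F$. Since $p_i\le1/i$ and $\log x\le x$,
\begin{align*}
\frac{P_k(s)}n-\lambda H
&\le\lambda\sum_{i>k}p_i\log(\sigma^{1/\lambda}p_i)-(\lambda-1)\sum_{i\le k}p_i\log\frac1{p_i}\\
&\le p_k\bigl(\lambda\sigma^{1/\lambda}-(\lambda-1)\log k!\bigr)\le0 .
\end{align*}
Now apply Theorem~\ref{thm:upper} with $\eps=1$.
\end{proof}

\section{Summary}

For $\log\sigma\le k\le\sigma/4$ and $0\le\eps\le1$, the least loss of a deterministic one-pass coder with $(1+\eps)k\log(\sigma/k)$ bits of state is $\log\min\{1/\eps,\log(\sigma/k)\}$, to within an additive constant. A prefix coder attains it, so delay and arithmetic coding can save only $O(1)$ bits per character by this measure. The result is asymptotic: our constants exceed $\log\log\sigma$ for any alphabet in practical use. The lower bound makes no claim about the expected length of a randomized coder on a fixed string. We leave open whether the optimal loss can be combined with the $O(\log\log\sigma)$ worst-case time per character of~\cite{GKN09}.

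\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{GKN09}
T.~Gagie, M.~Karpinski and Y.~Nekrich.
Low-memory adaptive prefix coding.
In \emph{Proc.\ Data Compression Conference}, 2009. arXiv:0811.3602.

\bibitem{GM07}
T.~Gagie and G.~Manzini.
Space-conscious compression.
In \emph{Proc.\ MFCS}, pages 206--217, 2007.

\bibitem{GNNO15}
T.~Gagie, G.~Navarro, Y.~Nekrich and A.~Ord\'o\~nez.
Efficient and compact representations of prefix codes.
\emph{IEEE Transactions on Information Theory}, 61, 2015. arXiv:1410.3438.

\bibitem{GN09}
T.~Gagie and Y.~Nekrich.
Worst-case optimal adaptive prefix coding.
In \emph{Proc.\ WADS}, pages 315--326, 2009. arXiv:0812.3306.

\bibitem{Mer26}
N.~Merhav.
Generalized forms of the Kraft inequality for finite-state encoders.
arXiv:2601.16594, 2026.

\bibitem{MF04}
E.~Meron and M.~Feder.
Finite-memory universal prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 50(7):1506--1523, 2004.

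\bibitem{MG82}
J.~Misra and D.~Gries.
Finding repeated elements.
\emph{Science of Computer Programming}, 2(2):143--152, 1982.

\bibitem{PDVI19}
G.~S. Paschos, A.~Destounis, L.~Vigneri and G.~Iosifidis.
Learning to cache with no regrets.
In \emph{Proc.\ INFOCOM}, 2019. arXiv:1904.09849.

\bibitem{SK64}
E.~S. Schwartz and B.~Kallick.
Generating a canonical prefix encoding.
\emph{Communications of the ACM}, 7(3):166--169, 1964.

\bibitem{SNI21}
T.~Si~Salem, G.~Neglia and S.~Ioannidis.
No-regret caching via online mirror descent.
arXiv:2101.12588, 2021.

\bibitem{ST85}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
\emph{Communications of the ACM}, 28(2):202--208, 1985.

\bibitem{WZZ23}
D.~P. Woodruff, F.~Zhang and S.~Zhou.
Streaming algorithms for learning with experts: deterministic versus robust.
arXiv:2303.01709, 2023.

\bibitem{ZL78}
J.~Ziv and A.~Lempel.
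Compression of individual sequences via variable-rate coding.
\emph{IEEE Transactions on Information Theory}, 24(5):530--536, 1978.

\end{thebibliography}
\end{footnotesize}

\end{document}
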